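\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\def \mcb {{\mathcal B}}
\def \mcd {{\mathcal D}}
\def \mck {{\mathcal K}}
\def \mbr {{\mathbb R}}
\def \mbs {{\mathbb S}}
\def \eps {\epsilon}

\begin{document}
\title[Stability beyond the visible cone]{A short proof of stability beyond the visible cone in limited angle tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Zhong showed that, under an a priori bound $N$ on a ratio of Sobolev norms, the limited angle Radon transform controls a function in a cone of frequencies wider than the visible one. We prove their theorem by a single chain of inequalities, in which the Cauchy--Schwarz inequality on chords replaces their analysis of low and high frequencies. The admissible gain in angle improves from order $N^{-4}$ to $N^{-2}$, and an example shows that the latter order is optimal.
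\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}
Let $\mcb$ be the open unit disk in $\mbr^2$, and extend functions in $L^2(\mcb)$ by zero to the plane. Write $v_\theta = (\cos\theta, \sin\theta)$ and $v_\theta^\perp = (-\sin\theta, \cos\theta)$. The projection of $f\in L^2(\mcb)$ at the angle $\theta$ is
\[
P_\theta f(p) = \int_\mbr f(pv_\theta + tv_\theta^\perp)\,dt, \quad p\in \mbr.
\]
Fix $\delta\in(0,\pi/2)$. The limited angle Radon transform $R_\delta f(p, v_\theta)$ equals $P_\theta f(p)$ for $|\theta|\leq\delta$ and is zero on the rest of $\mbr\times\mbs^1$, so that
\begin{equation}\label{eq-data}
\|R_\delta f\|_{L^2(\mbr\times\mbs^1)}^2 = \int_{|\theta|\leq\delta}\|P_\theta f\|_{L^2(\mbr)}^2\,d\theta.
\end{equation}
These data give direct access to the Fourier transform of $f$ only in the visible cone $\mck_\delta$, where
\[
\mck_\beta = \{\tau v_\theta : \tau\in\mbr,\ |\theta|\leq\beta\}, \quad \beta>0.
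\]
Recovering the rest of $f$ is highly unstable. See \cite{Dav} for the singular values, \cite{Qui} for the distinction between visible and invisible singularities, and \cite{KRS} for the mechanism of the instability.

Trained neural networks nevertheless reconstruct some invisible features, see for example \cite{BKL}. To account for this, Wang and Zhong \cite{WZ} modeled the training data by the classes
\begin{equation}\label{eq-class}
\mcd_{N,\eps} = \{f\in L^2(\mcb) : \|f\|_{L^2}\leq N\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}\},
\end{equation}
where $\chi_\beta(D)$ multiplies the Fourier transform by the characteristic function of $\mck_\beta$. Their main result \cite[Theorem 3.2]{WZ} is that each $N\geq0$ admits an $\eps>0$ for which
\begin{equation}\label{eq-wz}
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}(\mbr^2)}\leq 2\|R_\delta f\|_{L^2(\mbr\times\mbs^1)}, \quad f\in\mcd_{N,\eps}.
\end{equation}
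Their proof, the only one we know of, compares $R_\delta$ with $R_{\delta+\eps}$ on the function $\chi_{\delta+\eps}(D)f$. The difference is split at a frequency $\lambda$. Low frequencies are handled by a pointwise bound for the Fourier transform, high frequencies by a tail estimate, and $\lambda$ is chosen to balance the two. The resulting error can be absorbed when $256\pi\eps N^4<1$.

The purpose of this note is to obtain \eqref{eq-wz} without splitting the frequencies or the function. Each projection has squared norm at most $2\|f\|_{L^2}^2$, because chords of $\mcb$ have length at most $2$. Hence the added angles contribute at most $4\eps\|f\|_{L^2}^2$, and \eqref{eq-wz} follows whenever $\eps N^2\leq1$, see Theorem \ref{thm-main}. The idea of absorbing the added angles by means of \eqref{eq-class} is taken from \cite{WZ}. The bound for one projection is classical, as is the passage from the $H^{-1/2}$ norm to projections by polar coordinates, see \cite[Sections II.1 and II.5]{Nat}. Our observation is that this bound replaces the whole error analysis in \cite{WZ} and gives the correct dependence on $N$.

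Section \ref{sec-proj} verifies the two facts about projections that we use, and Section \ref{sec-stab} proves the theorem. Section \ref{sec-ex}, which is not needed for the proof, shows that the order $N^{-2}$ is optimal. We close with a summary in Section \ref{sec-conclude}.

%%%%%%%%%%%%%%%%%%%
\section{The projection at a fixed angle}\label{sec-proj}
In one and two dimensions we put $\hat u(\xi) = \int e^{-ix\cdot\xi}u(x)\,dx$. Sobolev norms are normalized so that the $H^0$ norm is the $L^2$ norm. In particular,
\[
\|u\|_{H^{-1/2}(\mbr^2)}^2 = \frac{1}{(2\pi)^2}\int_{\mbr^2}\frac{|\hat u(\xi)|^2}{\sqrt{1+|\xi|^2}}\,d\xi.
\]

Let $f\in L^2(\mcb)$ and $\theta\in\mbr$. A line meets $\mcb$ in a segment of length at most $2$, so the Cauchy--Schwarz inequality in $t$ gives
\begin{equation}\label{eq-chord}
\|P_\theta f\|_{L^2(\mbr)}^2\leq 2\int_\mbr\int_\mbr|f(pv_\theta+tv_\theta^\perp)|^2\,dt\,dp = 2\|f\|_{L^2}^2.
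\end{equation}
As $f$ is integrable, Fubini's theorem in the coordinates $x = pv_\theta+tv_\theta^\perp$ gives the slice identity $\widehat{P_\theta f}(\tau) = \int e^{-i\tau v_\theta\cdot x}f(x)\,dx = \hat f(\tau v_\theta)$. By Plancherel's theorem on $\mbr$,
\begin{equation}\label{eq-slice}
\|P_\theta f\|_{L^2(\mbr)}^2 = \frac{1}{2\pi}\int_\mbr|\hat f(\tau v_\theta)|^2\,d\tau.
\end{equation}

%%%%%%%%%%%%%%%%%%%
\section{The stability estimate}\label{sec-stab}
We now prove \eqref{eq-wz}, with an explicit range of $\eps$ that is independent of $\delta$.

\begin{theorem}\label{thm-main}
Let $N\geq0$ and $\eps>0$ satisfy $\eps N^2\leq1$. Then every $f\in\mcd_{N,\eps}$ satisfies
\[
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}(\mbr^2)}\leq\frac23\,\|R_\delta f\|_{L^2(\mbr\times\mbs^1)}.
\]
\end{theorem}

\begin{proof}
Let $X$ be the left-hand side, so $X\leq\|f\|_{L^2}<\infty$. The polar coordinates $\xi = \tau v_\theta$ with $|\theta|\leq\delta+\eps$ cover $\mck_{\delta+\eps}$ and have Jacobian $|\tau|$. Therefore
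\begin{align*}
2\pi X^2 &\leq \frac{1}{2\pi}\int_{|\theta|\leq\delta+\eps}\int_\mbr\frac{|\tau|}{\sqrt{1+\tau^2}}\,|\hat f(\tau v_\theta)|^2\,d\tau\,d\theta\\
&\leq \int_{|\theta|\leq\delta+\eps}\|P_\theta f\|_{L^2(\mbr)}^2\,d\theta &&\text{by \eqref{eq-slice}}\\
&\leq \|R_\delta f\|_{L^2}^2+4\eps\|f\|_{L^2}^2 &&\text{by \eqref{eq-data}, \eqref{eq-chord}}\\
&\leq \|R_\delta f\|_{L^2}^2+4\eps N^2X^2 &&\text{by \eqref{eq-class}.}
\end{align*}
Since $2\pi-4\eps N^2\geq 2\pi-4>9/4$, the estimate follows.
\end{proof}

Theorem \ref{thm-main} covers the whole range $256\pi\eps N^4<1$ obtained in \cite{WZ}. Indeed, that condition implies $\eps N^2\leq1$ if $N\geq1$, while $\mcd_{N,\eps} = \{0\}$ if $N<1$.

We comment on two conventions. First, the cone in \cite{WZ} is defined as the half $\tau>0$ of ours. The proof above and the example below apply to that half without change. Second, factors of $2\pi$ are suppressed in \cite{WZ}, so the gap between the constants $2/3$ and $2$ is mostly a matter of normalization. If the $H^{-1/2}$ norm is multiplied by $\sqrt{2\pi}$ in both \eqref{eq-class} and \eqref{eq-wz}, our chain reads $X^2\leq\|R_\delta f\|_{L^2}^2+4\eps N^2X^2$, and it gives \eqref{eq-wz} for $\eps N^2\leq3/16$.

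%%%%%%%%%%%%%%%%%%%
\section{The optimal gain in angle}\label{sec-ex}
To see that $\eps$ cannot be taken much larger, we use the standard device of testing an estimate on a wave packet. Ours oscillates with frequency of order $N^2$ in a direction that lies in $\mck_{\delta+\eps}$ but is invisible in the sense of \cite{Qui}.

\begin{theorem}\label{thm-sharp}
There are absolute constants $A,c>0$ such that, if $0<\eps\leq\pi/2-\delta$ and $\eps N^2\geq A$, then some nonzero real-valued $f\in\mcd_{N,\eps}\cap C_c^\infty(\mcb)$ satisfies
\[
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}^2\geq c\,\eps N^2\,\|R_\delta f\|_{L^2}^2.
\]
In particular, \eqref{eq-wz} fails if moreover $\eps N^2>4/c$.
\end{theorem}

\begin{proof}
Fix $\phi\in C_c^\infty(\mcb)$ with $\phi\geq0$ and $\|\phi\|_{L^2} = 1$, and set
\[
a = \frac{1}{32\pi^2}\int_{|\eta|<1}|\hat\phi(\eta)|^2\,d\eta, \qquad A = \frac{\pi}{a}, \qquad c = \frac{a^2}{8\|\nabla\phi\|_{L^2}^2}.
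\]
Here $a>0$ because $\hat\phi(0)>0$. Let $\lambda = aN^2$, so that $\lambda\geq\pi/\eps\geq2$. Put $w = v_{\delta+\eps/2}$ and $g(x) = e^{i\lambda w\cdot x}\phi(x)$. Then $\hat g(\xi) = \hat\phi(\xi-\lambda w)$.

Since $\lambda\sin(\eps/2)\geq\lambda\eps/\pi\geq1$, the disk $|\xi-\lambda w|<1$ lies in $\mck_{\delta+\eps}$. On this disk $\sqrt{1+|\xi|^2}\leq\lambda+2\leq2\lambda$, and so
\[
\|\chi_{\delta+\eps}(D)g\|_{H^{-1/2}}^2\geq\frac{1}{8\pi^2\lambda}\int_{|\eta|<1}|\hat\phi(\eta)|^2\,d\eta = \frac{4}{N^2}.
\]
By the triangle inequality, we can choose $f\in\{\operatorname{Re}g,\operatorname{Im}g\}$ with
\begin{equation}\label{eq-lower}
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}\geq 1/N.
\end{equation}
Thus $f\neq0$, and $f\in\mcd_{N,\eps}$ because $\|f\|_{L^2}\leq1$.

For $|\theta|\leq\delta$, the angle $\alpha = \delta+\eps/2-\theta$ lies in $[\eps/2,\pi-\eps/2]$, and $w\cdot v_\theta^\perp = \sin\alpha$. One integration by parts in $t$ gives
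\[
|P_\theta f|\leq|P_\theta g|\leq\frac{P_\theta(|\nabla\phi|)}{\lambda\sin\alpha}.
\]
Applying \eqref{eq-chord} to $|\nabla\phi|$ and using $\cot(\eps/2)\leq2/\eps$, we find
\[
\|R_\delta f\|_{L^2}^2\leq\frac{2\|\nabla\phi\|_{L^2}^2}{\lambda^2}\int_{\eps/2}^{\pi-\eps/2}\frac{d\alpha}{\sin^2\alpha}\leq\frac{8\|\nabla\phi\|_{L^2}^2}{\eps\lambda^2} = \frac{1}{c\,\eps N^4}.
\]
Together with \eqref{eq-lower}, this proves the theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec-conclude}
The estimate of Wang and Zhong follows from the slice identity and the Cauchy--Schwarz inequality on chords, with no auxiliary parameter. For functions in $\mcd_{N,\eps}$, this argument widens the visible cone by the angle $\eps = N^{-2}$. Theorem \ref{thm-sharp} shows that no gain of larger order is possible, as $N\to\infty$, with a stability constant independent of $N$.

\end{document}
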